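\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.3cm]{geometry}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newcommand{\ul}{\underline}
\newcommand{\vt}{\vartheta}

\begin{document}

\title[Mobility, aggregate activity and the number of equilibria]{Mobility, aggregate activity and the number of equilibria in an epidemic economy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the ESIRD mean field game of Fabbri, Federico, Fiaschi and Gozzi, who proved that an equilibrium exists and left uniqueness open. We take mobility costs constant in time and let aggregate activity depend on total mobility for production.

We give explicit inequalities under which there is exactly one equilibrium with a positive flow cost of infection, and finite-horizon truncations converge to it geometrically. They require short periods, patient agents, a moderately contagious disease, bounds on preferences and on the cost of infection, and a limited feedback from aggregate activity.

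The baseline Italian COVID-19 calibration satisfies these inequalities and has no other equilibrium, for every initial state with at least 10\% susceptible, a positive prevalence of at most 4\%, and at most 1\% deceased. By changing only the function that defines aggregate activity, one obtains arbitrarily many equilibria.

\medskip
\noindent\textit{Keywords}: mean field game, uniqueness, multiplicity, ESIRD, COVID-19.

\noindent\textit{JEL Classification}: C62, C73, E1, I1.
\end{abstract}

\maketitle

\section{Introduction}

We ask whether the fundamentals of the ESIRD economy of Fabbri, Federico, Fiaschi and Gozzi \cite{FFFG} determine the course of an epidemic. In that model forward-looking agents choose how much to move for production and for consumption. Their choices drive both a susceptible-infected-recovered-deceased (SIRD) epidemic and the level of aggregate activity.

\medskip

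The main theorem of \cite{FFFG} states that an equilibrium exists. Its authors leave uniqueness open and remark that the complementarity created by aggregate activity may produce several equilibria. The question matters for their simulations, since a computed path is a prediction only if no other path is consistent with rational expectations.

\medskip

Throughout, mobility costs are constant in time and aggregate activity is a function $\phi$ of total mobility for production, as in the baseline scenario of \cite{FFFG}. Within this class the paper makes three contributions.

The first is a uniqueness theorem. Under the inequalities of Assumption \ref{ass}, exactly one equilibrium has a positive flow cost of infection at all dates (Theorem \ref{th:main}). For the Italian calibration, and a range of initial states that includes the calibrated one, we verify the inequalities and exclude all other equilibria (Theorem \ref{th:italy}).

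The closest uniqueness results concern simpler games. Carnehl, Fukuda and Kos \cite{CFK} fix the cost of infection, so that an equilibrium solves an initial value problem. With forward-looking agents, Elie, Hubert and Turinici \cite{EHT} prove existence only. Reluga \cite{R} and Schnyder et al.\ \cite{SMYT} address uniqueness in continuous-time SIR games with special cost structures. Olson and Reluga \cite{OR} prove it for an undiscounted finite-horizon SI game with threshold-linear costs, and describe the general question as unresolved. We know of no earlier uniqueness theorem for a discounted discrete-time SIRD game in which the cost of infection depends on future aggregate activity.

\medskip

The second contribution confirms that aggregate activity can create multiplicity. Under mild conditions on the other parameters, which the Italian values meet, a suitable $\phi$ yields as many equilibria as one wishes (Theorem \ref{th:mult}). The additional equilibria start with self-fulfilling voluntary lockdowns of different lengths. McAdams \cite{M} and McAdams, Song and Zou \cite{MSZ} obtain multiplicity when the current activity of others raises the marginal benefit of one's own. That channel is absent here because utility is logarithmic. Aggregate activity acts only through the value of the life that an infection puts at risk.

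\medskip

The third contribution is the method. Uniqueness in mean field games is usually derived from monotonicity \cite{LL}, from small departures from it \cite{CP}, from a short horizon \cite{BF} or from a large discount rate \cite{CC}; see also \cite{CDF} for finite-horizon games with a non-separable Hamiltonian. In the calibrated economy, prevalence multiplies the controls, the horizon is infinite and the daily discount rate is about $3\cdot10^{-4}$. We add to the pairing of Lasry and Lions \cite{LL} a quadratic form whose weights are built from the path under study. The weighting is in the spirit of Sonin's function \cite[\S7.31]{Sz}, and a small cross term, as in hypocoercivity \cite{V}, compensates for discrete time. The resulting estimate shows that the linearized system is nondegenerate, the property called stability in \cite{BC}. A continuation argument then gives uniqueness.

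\medskip

Section \ref{s:model} recalls the model and Section \ref{s:agent} reduces it to a forward-backward system. Section \ref{s:eq} states the general results and Section \ref{s:cal} treats the calibration. Section \ref{s:end} discusses their limits. The longer proofs are in the appendices.

\section{The epidemic economy}\label{s:model}

Time is discrete and there is a continuum of agents, each with a health status in $\{S,I,R,D\}$. The population shares at date $t$ are $(s_t,i_t,r_t,d_t)$, and we assume $s_0,i_0>0$.

\subsection{Preferences and aggregate activity}
A living agent of status $k$ chooses mobility rates $\vt=(\vt_p,\vt_c)\in[0,1]^2$ for production and consumption, and receives $\ln Z_t+U^k(\vt)$, where
\[
U^k(\vt)=\ln(A_0^k+A_1^k\vt_p)+\ln(P_0+P_1\vt_c)-\gamma_p^k\vt_p-\gamma_c^k\vt_c-M .
\]
The deceased receive $0$, and the discount factor is $\delta=1-\rho\in(0,1)$. The constants $A,P,\gamma$ are positive. The $A$'s are the same for $S$ and $R$, and $\gamma_j^R\le\gamma_j^S\le\gamma_j^I$ for $j\in\{p,c\}$. We write $U_k=\max U^k$, and $\vt^I,\vt^R$ for the maximizers of $U^I,U^R$. We assume $\vt^I_p,\vt^I_c>0$.

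If $\bar\vt(t,k)$ is the average choice of class $k$, aggregate activity is
\[
Z_t=\phi(\Theta_t),\qquad \Theta_t=s_t\bar\vt_p(t,S)+i_t\bar\vt_p(t,I)+r_t\bar\vt_p(t,R).
\]
The function $\phi$ is continuous and nondecreasing on $[0,1]$, and positive and $C^1$ on $(0,1]$.

\subsection{Epidemic dynamics and equilibrium}
A susceptible agent who chooses $\vt$ is infected with probability $i_t\sum_j\beta_j\bar\vt_j(t,I)\vt_j$, where $\beta_p,\beta_c>0$ and $\beta_p+\beta_c<1$. An infected agent recovers with probability $\pi_R$ and dies with probability $\pi_D$. We put $\pi=\pi_R+\pi_D\in(0,1)$ and $\chi=\pi_D/\pi$.

As in \cite{FFFG}, an \emph{equilibrium} is a pair $(v,\bar\vt)$ with two properties. First, $v(t,k)$ is a bounded solution of the agent's Bellman equation along the path generated by $\bar\vt$. Second, $\bar\vt(t,k)$ attains the maximum in that equation for all $t$ and $k$. The existence theorem of \cite{FFFG} gives an equilibrium for every initial distribution when $\phi(0)>0$. We use it only in the proof of Theorem \ref{th:mult}.

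\section{The agent's problem}\label{s:agent}

Infected and recovered agents cannot affect their transitions, so they always choose $\vt^I$ and $\vt^R$. Put $\lambda_j=\beta_j\vt^I_j$. For $q\in\mathbb R$ let $\theta(q)$ maximize $U^S(\vt)-q\,\lambda\cdot\vt$ over $[0,1]^2$. Its components are nonincreasing, and for $q\ge0$
\[
\theta_j(q)=\Big(\Big(\frac1{\gamma^S_j+\lambda_jq}-a_j\Big)\vee0\Big)\wedge1,\qquad a_p=\frac{A_0^S}{A_1^S},\quad a_c=\frac{P_0}{P_1}.
\]
Define
\begin{gather*}
B(q)=\lambda\cdot\theta(q),\qquad L(q)=\int_0^qB,\qquad \ell(q)=L(q)/q,\qquad \ell(0)=B(0),\\
F(\Theta)=U_S-U_I+\frac{\delta\,(\pi_D\ln\phi(\Theta)+\pi U_I-\pi_RU_R)}{1-\delta(1-\pi)} .
\end{gather*}
The function $L$ is concave and bounded above, and $0\le B,\ell<1$.

\begin{Proposition}\label{p:red}
Equilibria correspond one-to-one to the solutions of
\begin{equation}\label{sys}
\begin{aligned}
&s_{t+1}=s_t\big(1-i_tB(q_t)\big),\qquad i_{t+1}=i_t\big(1-\pi+s_tB(q_t)\big),\qquad r_{t+1}=r_t+\pi_Ri_t,\\
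&q_t=i_t\eta_t,\qquad \Theta_t=s_t\theta_p(q_t)+i_t\vt^I_p+r_t\vt^R_p,\\
&\eta_t=\delta\big(f_{t+1}-L(q_{t+1})+\eta_{t+1}\big),\\
&f_t=\big(1-\delta(1-\pi)\big)F(\Theta_{t+1})+\delta(1-\pi)f_{t+1},
\end{aligned}
\end{equation}
for which $\eta_t$, $f_t$ and $\ln\phi(\Theta_t)$ are bounded. Susceptible agents choose $\theta(q_t)$.
\end{Proposition}

\begin{proof}
Given an equilibrium, set
\[
\eta_t=\delta\big(v(t+1,S)-v(t+1,I)\big),\qquad f_t=U_S-U_I+\delta\big(\pi v(t+1,I)-\pi_Rv(t+1,R)\big).
\]
By the envelope theorem, $\max_\vt\{U^S(\vt)-q\lambda\cdot\vt\}=U_S-L(q)$. Boundedness gives $v(\cdot,D)=0$, and the other Bellman equations read
\begin{align*}
v(t,S)&=\ln Z_t+U_S-L(q_t)+\delta v(t+1,S),\\
v(t,I)&=\ln Z_t+U_I+\delta\big((1-\pi)v(t+1,I)+\pi_Rv(t+1,R)\big),\\
v(t,R)&=\ln Z_t+U_R+\delta v(t+1,R).
\end{align*}
Linear combinations give the last two lines of \eqref{sys}. Conversely, take for $v(\cdot,R)$ and $v(\cdot,I)$ the unique bounded solutions of their equations. They reproduce $f$, because its recursion has only one bounded solution. Then $v(t,S)=v(t,I)+f_t-L(q_t)+\eta_t$ solves the remaining equation.
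\end{proof}

Thus $\eta_t$ is the loss from becoming infected and $f_t$ is its flow counterpart. The product $q_t$ is the price of exposure; an analogous variable is used in \cite{OR}. Aggregate activity enters only through $\pi_D\ln\phi$. In an equilibrium $f_t$ is a weighted average of the values $F(\Theta_k)$, $k>t$, and
\begin{equation}\label{series}
\eta_t=\sum_{k>t}\delta^{k-t}f_k\prod_{t<l<k}\big(1-i_l\,\ell(q_l)\big).
\end{equation}

\begin{Definition}
A solution is \emph{regular} if $f_t>0$ at all dates.
\end{Definition}

If $\phi(0)>0$ and $F(0)>0$, every equilibrium is regular.

\section{Equilibrium: uniqueness and multiplicity}\label{s:eq}

\subsection{The uniqueness of equilibrium}
Let $\beta=B(0)$, $b=-B'$ and $\bar N=\beta/b(0)$, with derivatives at $0$ taken from the right. The region below the orbit of a classical SIR epidemic is
\[
\Sigma=\Big\{(s,i):\ 0<s\le s_0,\ \ 0\le i\le s_0+i_0-s+\frac1{\mathcal R}\ln\frac s{s_0}\Big\},\qquad \mathcal R=-\frac{\beta\ln(1-\pi)}{\pi^2}.
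\]
Let $\ul s$ be the smallest value of $s$ on $\Sigma$. Given $\bar q>0$, define
\begin{gather*}
\ul\Theta(q)=(1-d_0-\chi)\min\{\vt_p^I,\theta_p(q)\},\qquad \ul f=F(\ul\Theta(\bar q)),\qquad \bar f=F(1),\\
\ul\eta=\frac{\delta^2\ul f}{\rho}\,\frac{\ul s}{s_0},\qquad \ul h=\frac{\beta(\bar N-\bar q)}\pi,\qquad \Lambda=\frac{s_0\ul\eta(\ul\eta+\ul h)B(\bar q)}{5\bar N},\\
K=\frac2\Lambda\max_{[0,\bar q]}(\vt^I_p-\theta_p)^2+\frac{7\theta_p'(0)^2}{b(\bar q)},\qquad
\zeta(q)=\chi\max_{[\ul\Theta(q),1]}\frac{\phi'}\phi,\qquad \mu(q)=1+\theta_p(q)-(1-\chi)\vt^R_p .
\end{gather*}
All these quantities are computed from the data, without solving the game.

\begin{Assumption}\label{ass}
We have $d_0+\chi<1$, and the following hold for some $\bar q>0$.
\begin{itemize}
\item[(A1)] \emph{Preferences.} For $j\in\{p,c\}$, $(\gamma_j^S+\lambda_jq)^{-1}-a_j\in(0,1]$ on $[0,\bar q]$ and $\lambda_j\bar N\le\gamma_j^S/3$. Moreover $\bar q\le(1-2\pi)\bar N$ and $B(\bar q)\ge2\beta/7$.
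\item[(A2)] \emph{Short periods and patience.} $\beta\le0.21$, $\pi\le0.075$ and $\rho\le\pi/200$.
\item[(A3)] \emph{Contagiousness.} On $\Sigma$ we have $\beta i\le\pi$ and $sB(\bar q)+i\ell(\bar q)\le\pi-\rho$.
\item[(A4)] \emph{Cost of infection.} $0<\ul f\le\bar f\le\beta\bar N/32$, $\ \bar f-\ul f\le\beta(\bar N-\bar q)/100$, $\ i_0\bar f\le\rho\bar q$ and $\ul\eta\ge\max\{5\beta\bar N,12\bar f/\pi\}$.
\item[(A5)] \emph{Feedback from aggregate activity.} On $[0,\bar q]$ we have $\zeta\le\ul f/2$, $K\zeta<1$ and
\[
\zeta\Big(\frac{\mu^2}{1-K\zeta}-1\Big)\le\min\Big\{\frac{\rho\ul h}3,\frac\Lambda4\Big\}.
\]
\end{itemize}
\end{Assumption}

Condition (A5) holds when $\chi\phi'/\phi$ is small enough on the relevant range, in particular when $\pi_D=0$. The behavioral response need not be weak: (A1) lets agents cut transmission by up to five sevenths.

The \emph{truncation at $T$} is system \eqref{sys} with the forward equations imposed for $t\le T$, the backward equations for $t<T$, and given terminal data
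\[
(\eta_T,f_T)\in\mathcal T:=[\delta^2\ul f/\rho,\ \bar f/\rho]\times[\ul f,\bar f].
\]

\begin{Theorem}\label{th:main}
Let Assumption \ref{ass} hold.
\begin{itemize}
\item[(i)] There is exactly one regular equilibrium. If $\phi(0)>0$ and $F(0)>0$, it is the only equilibrium.
\item[(ii)] Every truncation has exactly one regular solution. There is a constant $C$ such that, for all large $T$ and all terminal data in $\mathcal T$, its susceptible share $s^T$ and the share $s$ of the regular equilibrium satisfy $|s^T_t-s_t|\le C\delta^{(T-t)/2}$ for $t\le T$.
\end{itemize}
\end{Theorem}
\begin{proof}
The proof occupies Appendices \ref{a:bounds}--\ref{a:cont}.
\end{proof}

\subsection{Self-fulfilling lockdowns}
Some restriction on $\phi$ is needed for uniqueness.

\begin{Theorem}\label{th:mult}
Fix all the data except $\phi$, and suppose that
\[
\pi_D>0,\qquad \gamma_p^S=\gamma_p^R,\qquad \vt_p^I<(1-\chi)\vt_p^R,\qquad s_0+i_0=1,\qquad s_0\beta>\pi .
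\]
For every $n\ge1$ there is a positive, nondecreasing $\phi\in C^\infty([0,1])$ with $F(0)>0$ for which the economy has at least $n$ equilibria. In $n-1$ of them susceptible agents choose zero mobility on an initial interval, and these intervals have different lengths.
\end{Theorem}
\begin{proof}
The proof is in Appendix \ref{a:mult}.
\end{proof}

In the construction, activity rises sharply at a level of mobility that is reached only if the disease is first almost eliminated. Agents who expect this boom value their lives highly and isolate, which brings the boom about. Agents who do not expect it let the epidemic spread.

\section{The Italian calibration}\label{s:cal}

Table 1 of \cite{FFFG} gives $\phi(\Theta)=1-e^{-7.741615\,\Theta}$ and
\begin{gather*}
\pi_R=0.07143,\quad \pi_D=0.00052,\quad \beta_p=0.14902,\quad \beta_c=0.14606,\quad \rho=0.000296,\quad M=-1.3,\\
\gamma_p^{S}=\gamma_p^R=0.29795,\quad \gamma_p^I=0.42564,\quad \gamma_c^{S}=\gamma_c^R=0.21375,\quad \gamma_c^I=0.22840,\\
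A_0^{S}=0.70229,\quad A_0^I=0.49160,\quad A_1^{S}=A_1^I=0.29805,\quad P_0=0.47187,\quad P_1=0.12828 .
\end{gather*}
Here $\phi(0)=0$, so the regularity of equilibria has to be proved separately.

\begin{Theorem}\label{th:italy}
With these parameters the economy has exactly one equilibrium for every initial distribution such that $s_0\ge0.1$, $0<i_0\le0.04$ and $d_0\le0.01$. Assumption \ref{ass} holds with $\bar q=1/2$.
\end{Theorem}
\begin{proof}
The proof is in Appendix \ref{a:italy}.
\end{proof}

The theorem covers the initial state used in \cite{FFFG}, one infected person in sixty million. Their baseline scenario therefore has a single equilibrium path. The same parameters and initial state satisfy the hypotheses of Theorem \ref{th:mult}, so a change of $\phi$ alone can destroy uniqueness.

\section{Concluding remarks}\label{s:end}

Uniqueness fails in the ESIRD model in general, and it holds at the baseline calibration. Our results have three limits. Assumption \ref{ass} is only sufficient, and its constants are not optimized; for an outbreak in a fully susceptible population, (A3) restricts the reproduction number $\beta/\pi$ to about $3$ or less. The functions $\phi$ built for Theorem \ref{th:mult} are very steep, so a wide range between the two theorems remains undecided. Finally, we do not treat mobility costs that vary with time or with the state of the epidemic, such as the threshold policies simulated in \cite{FFFG}.

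\begin{thebibliography}{99}
\bibitem{BF} M. Bardi and M. Fischer, On non-uniqueness and uniqueness of solutions in finite-horizon mean field games, \emph{ESAIM Control Optim. Calc. Var.} 25 (2019).
\bibitem{BC} A. Briani and P. Cardaliaguet, Stable solutions in potential mean field game systems, \emph{NoDEA} 25 (2018).
\bibitem{CFK} C. Carnehl, S. Fukuda and N. Kos, Epidemics with behavior, \emph{J. Econ. Theory} 207 (2023).
\bibitem{CDF} A. Cecchin, L. Di Persio and N. Fraccarolo, A uniqueness result for finite-state mean field games with non-separable Hamiltonian, arXiv:2607.22537.
\bibitem{CC} M. Cirant and E. Continelli, Uniqueness of solutions to MFG systems with large discount, arXiv:2510.09280.
\bibitem{CP} M. Cirant and A. Porretta, Long time behaviour and turnpike solutions in mildly non-monotone mean field games, arXiv:2101.09965.
\bibitem{EHT} R. Elie, E. Hubert and G. Turinici, Contact rate epidemic control of COVID-19: an equilibrium view, \emph{Math. Model. Nat. Phenom.} 15 (2020).
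\bibitem{FFFG} G. Fabbri, S. Federico, D. Fiaschi and F. Gozzi, Mobility decisions, economic dynamics and epidemic, \emph{Econ. Theory} 77 (2024), 495--531; arXiv:2107.01746.
\bibitem{LL} J.-M. Lasry and P.-L. Lions, Mean field games, \emph{Jpn. J. Math.} 2 (2007), 229--260.
\bibitem{M} D. McAdams, Nash SIR: an economic-epidemiological model of strategic behavior during a viral epidemic, arXiv:2006.10109.
\bibitem{MSZ} D. McAdams, Y. Song and D. Zou, Equilibrium social activity during an epidemic, \emph{J. Econ. Theory} 207 (2023).
\bibitem{OR} C. D. Olson and T. C. Reluga, Social distancing equilibria in games under conventional SI dynamics, arXiv:2603.12107.
\bibitem{R} T. C. Reluga, Equilibria of an epidemic game with piecewise linear social distancing cost, \emph{Bull. Math. Biol.} 75 (2013), 1961--1984.
\bibitem{SMYT} S. K. Schnyder, J. J. Molina, R. Yamamoto and M. S. Turner, Understanding Nash epidemics, \emph{Proc. Natl. Acad. Sci. USA} 122 (2025).
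\bibitem{Sz} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., Amer. Math. Soc., 1975.
\bibitem{V} C. Villani, Hypocoercivity, \emph{Mem. Amer. Math. Soc.} 202 (2009).
\end{thebibliography}

\appendix

\section{Proofs}

Assumption \ref{ass} is in force in \ref{a:bounds}--\ref{a:cont}. We write $b_0=b(0)$, so that $b_0\bar N=\beta$, and $g_t=1-\pi+s_tB(q_t)$. The estimates of \ref{a:bounds}--\ref{a:lin} remain valid, with the same proofs and constants, if some of the initially infected agents are moved to the recovered class. This is used in \ref{a:cont}.

\subsection{A priori bounds}\label{a:bounds}

\begin{Lemma}\label{l:shape}
Let $\kappa=qb$ and $\Delta=B+\kappa-\bar Nb$. On $[0,\bar q]$,
\[
\tfrac27\beta\le B\le\ell\le\beta,\qquad \kappa\le\beta-B,\qquad 0\le\Delta\le\tfrac23\kappa,\qquad \ell-B\le\tfrac34\kappa .
\]
Moreover $L(\bar N)\ge\beta\bar N/2$.
\end{Lemma}

\begin{proof}
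On $[0,\bar q]$ we have $b=\sum_j\lambda_j^2(\gamma_j^S+\lambda_jq)^{-2}$, so (A1) gives $0\le-\bar Nb'\le\frac23b$. The first two claims follow from (A1) and the monotonicity of $B$ and $b$. The functions $\Delta$, $\frac23\kappa-\Delta$ and $q(\frac34\kappa-\ell+B)$ vanish at $0$. Their derivatives
\[
-(\bar N-q)b',\qquad \tfrac23b+(\bar N-\tfrac13q)b',\qquad q(\tfrac12b+\tfrac34qb')
\]
are nonnegative. Finally $B(q)\ge\beta-b_0q$ for all $q\ge0$, which gives the last claim.
\end{proof}

\begin{Lemma}\label{l:bounds}
Along a regular equilibrium, or a regular solution of a truncation,
\[
(s_t,i_t)\in\Sigma,\quad 0<\eta_t\le\bar f/\rho,\quad 0<q_t\le\bar q,\quad \Theta_t\ge\ul\Theta(q_t),\quad \ul f\le f_t\le\bar f .
\]
For a truncation, $\eta_t\ge\ul\eta$ and $s_t\eta_t\ge s_0\ul\eta$. For an equilibrium, $(\eta_T,f_T)\in\mathcal T$ for all large $T$.
\end{Lemma}

\begin{proof}
We have $0<f_t\le\bar f$. The bounds $0<\eta_t\le\bar f/\rho$ follow from \eqref{series}, or by backward induction from
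\begin{equation}\label{back}
\eta_t=\delta f_{t+1}+\delta\big(1-i_{t+1}\ell(q_{t+1})\big)\eta_{t+1}.
\end{equation}
In particular $q_t>0$ and $B(q_t)\le\beta$.

\emph{Step 1.} Let $n_t=s_t+i_t$, so that $n_{t+1}=n_t-\pi i_t$. If $(s_t,i_t)\in\Sigma$, then $\beta i_t\le\pi$, and concavity of the logarithm gives
\begin{equation}\label{log}
\ln(s_{t+1}/s_t)\ge\ln(1-\beta i_t)\ge-\mathcal R\pi i_t .
\end{equation}
So $n-\mathcal R^{-1}\ln s$ does not increase, and $(s_{t+1},i_{t+1})\in\Sigma$.

\emph{Step 2.} By (A4), $q_0\le\bar q$. Suppose $q_t\le\bar q<q_{t+1}$. By \eqref{back},
\[
\bar q\big(1-i_{t+1}\ell(\bar q)\big)<q_{t+1}\big(1-i_{t+1}\ell(q_{t+1})\big)<g_tq_t/\delta .
\]
Hence $\bar q<(1-\pi+s_tB(q_t))(q_t/\delta+i_tL(\bar q))$. The right side increases in $q_t\in[0,\bar q]$, its derivative being at least $(1-\pi)/\delta-\beta(1/\delta+\pi)>0$. By (A3) it is at most $\bar q\,(\delta-i_t\ell(\bar q))(1/\delta+i_t\ell(\bar q))\le\bar q$, a contradiction. So $q_t\le\bar q$ for all $t$. Since $d_t\le d_0+\chi$ and $\vt_p^R\ge\theta_p(0)$, we get $\Theta_t\ge\ul\Theta(q_t)$, and then $f_t\ge\ul f$.

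\emph{Step 3.} For a truncation, \eqref{back} gives $\eta_t\ge(\delta^2\ul f/\rho)\prod_{t<k\le T}(1-\beta i_k)$. Also $s_t\ge s_0\prod_{k<t}(1-\beta i_k)$. By \eqref{log},
\[
\prod_{k\le T}(1-\beta i_k)\ge e^{-\mathcal R(n_0-n_{T+1})}\ge e^{-\mathcal R(s_0+i_0-\ul s)}=\ul s/s_0,
\]
which proves both lower bounds. For an equilibrium, $\sum i_t\le1/\pi$, so $i_t\to0$ and \eqref{series} gives $\liminf\eta_T\ge\delta\ul f/\rho$.
\end{proof}

\subsection{The weights}\label{a:weights}
Fix a regular solution of a truncation. In \ref{a:weights} and \ref{a:energy} we omit the index $t$, and \emph{a prime denotes the value at $t+1$}. Thus $B=B(q_t)$ and $B'=B(q_{t+1})$. The incidence is $J=siB$. We use freely
\[
0.925\le g\le1.21,\qquad i'=gi,\qquad \beta i\le\pi,\qquad \ul h\ge2\beta\bar N .
\]

Let $\varepsilon=\ul f/L(\bar N)\le1/16$ and $\tilde L=(1-\varepsilon)L$, so that $L(q_t)-f_t\le\tilde L(q_t)$. Given $h=h_t>0$, put
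\[
e=hi,\qquad A=\eta+h,\qquad N=q+e=iA,\qquad \sigma=\frac{\tilde L(q+\pi e)}A,\qquad \Gamma=\frac1g-\frac1\delta-\sigma .
\]
We start from $h_0=(\bar N-q_0)/i_0$ and set
\[
h'=(\bar N-q')/i'\quad\text{if }\Gamma<0,\qquad h'=h\quad\text{if }\Gamma\ge0 .
\]
Then $N_0=\bar N$, and $h_t\ge\ul h$ for all $t\le T$.

\begin{Lemma}\label{l:weights}
For $t<T$ we have $N'\le N$, $\ g'N'\le gN$ and $\ h/\delta-h'\ge\rho\ul h-0.206\,e'B'$.
\end{Lemma}

\begin{proof}
From $\eta'=\eta/\delta+L'-f'$ we get $q-q'=g[q(\sigma+\Gamma)-i(L'-f')]$. By concavity $L(q+\pi e)\le(1+\pi h/\eta)L$, so $q\sigma\le iL$. If $q'<q$, then $gi(L-L')\le\pi(q-q')$. Hence in all cases
\begin{equation}\label{drop}
(1-\pi)(q-q')\le gq\Gamma^++i'\bar f .
\end{equation}
Next, $b_0\bar f\le\beta^2/32\le0.383B^2$. Therefore
\begin{equation}\label{gdiff}
g-g'=JB+s'(B-B')\ge JB-sb_0(q-q')^+\ge(1-0.42g)JB-\frac{g\beta\Gamma^+}{1-\pi}.
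\end{equation}

\emph{Step 1: the claims when $\Gamma\ge0$.} The third claim is clear. Here $g\le\delta$, and $D:=1-g=\pi-sB$ satisfies $D\le\rho+\sigma+\Gamma$. Since $q'=N'-ge\le q+\pi e+N'-N$,
\[
N'\le gN/\delta+i'\tilde L(q')\le gN(1/\delta+\sigma)+\pi(N'-N)^+\le N+\pi(N'-N)^+ .
\]
So $N'\le N$. As $e'\le e$, we have $q-q'\le N-N'$, and hence $g'-g\le b_0(N-N')$. It follows that $g'N'-gN\le(\beta-g)(N-N')\le0$.

\emph{Step 2: $\Gamma\ge0$ implies $\Gamma'\ge0$.} Let $X=A'-A=\eta'-\eta\ge L'-\bar f$. Since $\bar f\le\pi\eta/12$, we have $\eta'\ge0.99\eta$ and $A'\ge0.99A$. Also $\sigma\le\beta i(\eta+\pi h)/A\le3.5\,iB$, so
\begin{equation}\label{sf}
\sigma\bar f/A'\le0.3\,\pi iB .
\end{equation}
Note that $JB=iB(\pi-D)$.

Suppose $q'\ge q$. By \eqref{gdiff}, $1/g'-1/g\ge JB$. From $N'\le N$ we get $q'+\pi e'\le q+\pi e+De$, so $\sigma'A'\le\sigma A+BDe$. Thus
\[
\Gamma'\ge\Gamma+iB(\pi-D)-\frac{iBDh-\sigma X}{A'}\ge iB(\pi-2\rho)-\frac\sigma{A'}\big[iB(A'+h)-X\big],
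\]
where we used $D\le\rho+\sigma+\Gamma$, $h\le A'$ and $2iB\le1$. Since $X\ge iB\eta-\bar f$, the last bracket satisfies
\[
iB(\eta+2h)-(1-iB)X\le iB(2h+\pi\eta)+\bar f .
\]
Moreover $(\eta+\pi h)(2h+\pi\eta)\le\frac12(1+\pi)^2A^2\le0.59AA'$. With \eqref{sf} we obtain $\Gamma'\ge\pi iB(1-0.01-0.59-0.3)>0$.

Suppose $q'<q$. By convexity and \eqref{gdiff}, $1/g'-1/g\ge(g-g')/g^2\ge0.58JB-\Gamma/4$. Also $\sigma'A'\le\sigma A$. Hence
\[
\Gamma'\ge\tfrac34\Gamma+0.58JB+\sigma X/A' ,
\]
which is nonnegative if $X\ge0$. If $X<0$, then $L'<\bar f$. Since $q'=gi\eta'\ge0.9q$, concavity gives $L\le\bar f/0.9$, so $\sigma\le(L+\pi eB)/A\le0.17\pi$. By \eqref{sf},
\[
\Gamma'\ge\tfrac34\Gamma+0.58\,iB(0.83\pi-\rho-\Gamma)-0.3\,\pi iB\ge0 .
\]

\emph{Step 3: the claims when $\Gamma<0$.} By Step 2, $\Gamma$ was negative at all earlier dates, so $N=N'=\bar N$. By \eqref{gdiff}, $g'\le g$. This proves the first two claims. Since $h'=A/g-\eta'$ and $\Gamma<0$,
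\[
h'-h/\delta\le\big[\tilde L(q+\pi e)-\tilde L(q')\big]+(\bar f-\ul f)+\varepsilon\big(L(\bar N)-L'\big).
\]
By \eqref{drop} and $\bar f\le\ul h/64$,
\[
q+\pi e-q'=\pi e'+(1-\pi)(q-q')\le(\pi+\tfrac1{64})e' .
\]
By concavity, the first term is thus at most $(\pi+\frac1{64})e'B'$, and the third is at most $e'B'/16$. Finally $\beta(\bar N-\bar q)\le3.5e'B'$, so $\bar f-\ul f\le0.035e'B'$ and $\rho\ul h\le0.0175e'B'$. These coefficients add up to less than $0.206$.
\end{proof}

\subsection{The energy inequality}\label{a:energy}
Dots denote a solution of the linearization of the truncated system at the fixed solution, with $\dot s_0=\dot i_0=\dot r_0=0$ and arbitrary $(\dot\eta_T,\dot f_T)$. Let $\xi_t=f_t-L(q_t)+\eta_t$ for $t\le T$ and $\xi_{T+1}=\eta_T/\delta$, so that $\delta\xi'=\eta$. Put
\[
G=1.1\beta,\qquad \omega_t=N_t/\bar N,\qquad m_t=1-\omega_t,\qquad m_{T+1}=m_T .
\]
Define $Q_0=0$ and, for $1\le t\le T+1$,
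\[
Q_t=2\dot\xi_t\dot s_t+m_ts_t\frac{\dot\xi_t^2}{\xi_t}-\frac{h_{t-1}}\delta\,\frac{\dot s_t^2}{s_t}-\frac{g_{t-1}N_{t-1}}\delta\Big(\frac{\dot i_t}{i_t}-\frac G2\dot s_t\Big)^2 .
\]
Since $m_0=\dot s_0=\dot i_0=0$, the same formula represents $Q_0$, with any coefficients in its last two terms.

\begin{Lemma}\label{l:energy}
For $0\le t\le T$,
\[
\delta Q'-Q\ge\rho\ul h\,\dot s^2+\tfrac17sb\,\dot q^2+\Lambda\,\dot i^2-2\dot f\dot s-\dot f^2/\ul f .
\]
\end{Lemma}

\begin{proof}
Set
\begin{gather*}
x=\dot s/s,\qquad y=\dot i/i,\qquad u=\dot q/q,\qquad a=\dot\eta/\eta=u-y,\qquad w=\kappa u/B,\qquad z=x-w,\\
p=1-iB,\qquad c=sB/g\le0.186,\qquad \alpha=be/B .
\end{gather*}
The linearized equations give
\[
\dot J=J(y+z),\qquad \dot s'=\dot s-\dot J,\qquad y'=y+cz,\qquad \delta\dot\xi'=\eta a,\qquad \dot\xi=\dot f+\eta(pa-iBy).
\]

\emph{Step 1: the contributions of the four terms of $Q$.} The first term contributes exactly
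\[
2sq(\kappa u^2+Byz-Bay)-2\dot f\dot s .
\]
Since $\xi=f+\eta(1-i\ell)$, the Cauchy--Schwarz inequality gives $\dot\xi^2/\xi\le\dot f^2/f+\eta(pa-iBy)^2/(1-i\ell)$. As $m'\ge m$ and $s'=sp$, the second term contributes at least
\[
msq\Big[2Bay-\frac{iB^2y^2}p-k\Big(a-\frac{iBy}p\Big)^2\Big]-\frac{\dot f^2}{\ul f},\qquad k=\frac{(\ell-B)p}{1-i\ell}\le0.811\kappa .
\]
We have $\dot s'=s\big(px+i(\kappa u-By)\big)$ and $e\kappa=q\alpha B$. By Lemma \ref{l:weights}, the third term contributes at least
\[
s\Big[(\rho\ul h-0.206eB)x^2+eBz^2+2eByz-\frac{ei}p(\kappa u-By)^2\Big]+sq(2\alpha Buy-\alpha\kappa u^2).
\]
The quantity squared in the fourth term changes by $cz+G\dot J/2$. By Lemma \ref{l:weights}, this term contributes at least
\[
s\Big[-2NByz+NsB\Big(Gxz-\frac Bgz^2\Big)-GgNiB\,\Psi\Big],
\]
where $\Psi=(y+z)\big(y+cz-\frac12Gsx+\frac14GJ(y+z)\big)$.

Since $N=q+e$, the terms $2sqByz$, $2seByz$ and $-2sNByz$ cancel. We obtain
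\begin{equation}\label{split}
\delta Q'-Q\ge s\rho\ul hx^2+sqE_1+sE_2-2\dot f\dot s-\dot f^2/\ul f ,
\end{equation}
where
\begin{align*}
E_1&=(2-\alpha)\kappa u^2+2\alpha Buy-2\omega Bay-\frac{miB^2y^2}p-mk\Big(a-\frac{iBy}p\Big)^2-\frac{hi}{\eta p}(\kappa u-By)^2,\\
E_2&=eB(z^2-0.206x^2)+NsB\Big[\Big(G-\frac Bg\Big)z^2+Gzw\Big]-GgNiB\,\Psi .
\end{align*}

\emph{Step 2: the term $E_1$.} From $e=\omega\bar N-q$ we get
\[
(\omega-\alpha)B=m\kappa+\omega\Delta ,
\]
so $0<\alpha\le\omega\le1$. Let $Y=\omega B-m\kappa=\alpha B+\omega\Delta$. The first three terms of $E_1$ add up to
\[
m\kappa a^2+\kappa u^2+(\omega B+\tfrac13Y)y^2+\big[(\omega-\alpha)\kappa u^2-2\omega\Delta uy+\tfrac23Yy^2\big].
\]
We have $\omega\Delta\le\frac23\omega\kappa$. Also $\omega\Delta=Y-\alpha B\le Y(\omega-\alpha)/\omega$, because $Y\le\omega B$. Multiplying these two inequalities shows that the bracket is nonnegative.

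Since $\Delta\ge0$ and $m\le1-q/\bar N$, we have $m\kappa\le qB/\bar N=\omega B\eta/A$, and hence $Y\ge\omega Bh/A$. We bound the last three terms of $E_1$ using $i=\omega\bar N/A$, $\ \eta\ge5\beta\bar N$, $\ p\ge0.925$ and $iB/p\le0.0811$:
\begin{align*}
\frac{miB^2y^2}p&\le0.217\,\frac\eta A\,\omega By^2,\\
mk\Big(a-\frac{iBy}p\Big)^2&\le m\kappa a^2+0.029\,m\kappa y^2\le m\kappa a^2+0.029\,\frac\eta A\,\omega By^2,\\
\frac{hi}{\eta p}(\kappa u-By)^2&\le\frac{2\alpha iB}p\kappa u^2+\frac{2hiB^2}{\eta p}y^2\le0.163\,\kappa u^2+0.433\,\frac hA\,\omega By^2 .
\end{align*}
As $\eta+h=A$, it follows that $E_1\ge0.837\kappa u^2+0.754\,\omega By^2$.

\emph{Step 3: the term $E_2$.} We have $G/2\le0.1155$ and $GJ/4\le0.0044$. Young's inequality gives
\[
\Psi\le(y+z)(y+cz)+0.1(y+z)^2+0.035x^2\le2y^2+0.82z^2+0.035x^2 .
\]
From $h\ge2\beta\bar N$ we get $GgNi\le0.6655e$, and from $\eta\ge5\beta\bar N$ we get $GgNi\le0.2662\,\omega q$. Therefore
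\[
GgNiB\,\Psi\le0.533\,q\omega By^2+eB(0.55z^2+0.024x^2).
\]
Next, $G-B/g\ge1.1(\beta-B)\ge1.1\kappa$. Split $N=q+e$ in the middle term of $E_2$. The part carrying $q$ is at least
\[
-\frac{qBG^2w^2}{4.4\kappa}=-0.275\,\frac{\beta^2}B\,q\kappa u^2\ge-0.203\,q\kappa u^2 .
\]
Since $x=z+w$ and $0\le sG\le0.231$, all the terms carrying $e$ add up to at least
\[
eB\big[0.45z^2-0.23(z+w)^2+sGzw\big]\ge-0.471\,eBw^2=-0.471\,\alpha q\kappa u^2 .
\]
Thus $E_2\ge-q(0.674\kappa u^2+0.533\,\omega By^2)$.

Steps 2 and 3 give $sqE_1+sE_2\ge\frac17sq\kappa u^2+\frac15sq\omega By^2$. Finally $sx^2\ge\dot s^2$, $\ q\kappa u^2=b\dot q^2$, and $sq\omega By^2=s\eta AB\,\dot i^2/\bar N\ge5\Lambda\dot i^2$ by Lemma \ref{l:bounds}. The lemma follows from \eqref{split}.
\end{proof}

\subsection{The feedback from aggregate activity}\label{a:lin}
From now on primes again denote derivatives.

\begin{Proposition}\label{p:lin}
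There is a constant $C$, independent of $T$ and of the regular solution, such that
\[
\sum_{t=0}^T\delta^t\dot s_t^2\le C\delta^T(\dot\eta_T^2+\dot f_T^2).
\]
If $\dot\eta_T=\dot f_T=0$, then $\dot\eta_t=0$ for all $t\le T$.
\end{Proposition}

\begin{proof}
Let $\nu_t=\dot s_t+\dot i_t$. Then $\nu_{t+1}=(1-\pi)\nu_t+\pi\dot s_t$ and $\dot r_t=-(1-\chi)\nu_t$. Hence
\[
\nu_t=\pi\sum_{k<t}(1-\pi)^{t-1-k}\dot s_k,\qquad \nu_t+\dot\Theta_t=\mu(q_t)\nu_t+W_t,
\]
where $W_t=(\vt_p^I-\theta_p(q_t))\dot i_t+s_t\theta_p'(q_t)\dot q_t$. By Cauchy--Schwarz and the definition of $K$,
\begin{equation}\label{W}
W_t^2/K\le\tfrac12\Lambda\dot i_t^2+\tfrac17s_tb(q_t)\dot q_t^2 .
\end{equation}
Put $\zeta_t=\chi\phi'(\Theta_t)/\phi(\Theta_t)\in[0,\zeta(q_t)]$. The equation for $f$ gives $\dot f_t=\psi_t+\epsilon_t$, where
\[
\psi_t=\pi\sum_{t<k\le T}\delta^{k-t}(1-\pi)^{k-t-1}\zeta_k\dot\Theta_k,\qquad \epsilon_t=\big(\delta(1-\pi)\big)^{T-t}\dot f_T .
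\]
Exchanging the order of summation, and applying Young's convolution inequality, we find
\[
\sum_t\delta^t\psi_t\dot s_t=\sum_t\delta^t\zeta_t\dot\Theta_t\nu_t,\qquad \sum_t\delta^t\psi_t^2\le\sum_t\delta^t\zeta_t^2\dot\Theta_t^2 .
\]
Since $2\zeta_t\le\ul f$, it follows that
\[
\sum_t\delta^t\big(2\psi_t\dot s_t+2\psi_t^2/\ul f\big)\le\sum_t\delta^t\zeta_t\big[(\nu_t+\dot\Theta_t)^2-\nu_t^2\big].
\]
Each term on the right satisfies
\[
\zeta_t\big[(\mu(q_t)\nu_t+W_t)^2-\nu_t^2\big]\le\frac{W_t^2}K+\zeta_t\Big(\frac{\mu(q_t)^2}{1-K\zeta_t}-1\Big)\nu_t^2\le\frac{W_t^2}K+\tfrac23\rho\ul h\dot s_t^2+\tfrac12\Lambda\dot i_t^2 .
\]
The last step uses $\nu_t^2\le2\dot s_t^2+2\dot i_t^2$ and (A5). That condition applies to $\zeta_t$ because its left side is convex in $\zeta$ and vanishes at $0$.

Multiply the inequality of Lemma \ref{l:energy} by $\delta^t$, sum over $t$, and use \eqref{W} and $\dot f_t^2\le2\psi_t^2+2\epsilon_t^2$. This gives
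\[
\tfrac13\rho\ul h\sum_t\delta^t\dot s_t^2\le\delta^{T+1}Q_{T+1}+\sum_t\delta^t\big(2|\epsilon_t\dot s_t|+2\epsilon_t^2/\ul f\big).
\]
Here $Q_{T+1}\le(1/\ul h+1/\ul\eta)\dot\eta_T^2/\delta^2$ and $\sum_t\delta^t\epsilon_t^2\le\delta^T\dot f_T^2/\pi$. Young's inequality yields the estimate.

If the terminal variations vanish, then $\dot s_t=0$ for $t\le T$. So $\dot J_t=0$ for $t<T$ and $\dot i_t=0$ for $t\le T$. Then $\dot J_t=-s_ti_t^2b(q_t)\dot\eta_t$ gives $\dot\eta_t=0$.
\end{proof}

\subsection{Proof of Theorem \ref{th:main}}\label{a:cont}

\emph{Truncations.} Fix $T\ge1$. Consider the initial distributions $(s_0,\iota,r_0+i_0-\iota,d_0)$, and let the parameter $(\iota,\eta_T,f_T)$ range over the connected set $(0,i_0]\times\mathcal T$. Given $\eta=(\eta_0,\dots,\eta_{T-1})$, compute the states forward and then $f$ backward, and set
\[
\Phi(\eta)_t=\delta\big(f_{t+1}-L(q_{t+1})+\eta_{t+1}\big).
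\]
The solutions of the truncation are the fixed points of $\Phi$.

By Lemma \ref{l:bounds} and (A1), $\Phi$ is $C^1$ near each regular solution, and all nearby solutions are regular. By Proposition \ref{p:lin}, $\mathrm{Id}-D\Phi$ is invertible there. Regular solutions lie in $[\ul\eta,\bar f/\rho]^T$ and satisfy $f_t\ge\ul f>0$, so they form a compact set over any compact set of parameters. By the implicit function theorem, their number is finite and locally constant, hence constant.

For small $\iota$, all $i_t$ with $t\le T$ are $O(\iota)$. Then $f_t\in[\ul f,\bar f]$ for every $\eta\in[0,\bar f/\rho]^T$, and $\Phi$ maps this cube into itself. Its Lipschitz constant in the maximum norm is $\delta+O(\iota)<1$. So the number of regular solutions is one.

The solution depends in a $C^1$ way on the terminal data, and its derivative solves the linearized system. Integrating Proposition \ref{p:lin} along a segment in $\mathcal T$, we see that the solutions for any two terminal data satisfy
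\begin{equation}\label{forget}
|s_t-\hat s_t|\le C\delta^{(T-t)/2}\qquad(t\le T),
\end{equation}
with $C$ independent of $T$.

\emph{Existence.} By Lemma \ref{l:bounds}, the regular solutions of a sequence of truncations with $T\to\infty$ converge pointwise along a subsequence. The limit solves \eqref{sys} and inherits the bounds of that lemma. It is a regular equilibrium.

\emph{Uniqueness.} By Lemma \ref{l:bounds}, every regular equilibrium restricts, for large $T$, to a regular solution of a truncation. Letting $T\to\infty$ in \eqref{forget} shows that two regular equilibria have the same $s$. They then have the same $i$, because $i_{t+1}=(1-\pi)i_t+s_t-s_{t+1}$, and so the same $B(q_t)$. As $B$ is injective on $[0,\bar q]$, they coincide. This proves (i), and (ii) follows from \eqref{forget}. \qed

\subsection{Proof of Theorem \ref{th:mult}}\label{a:mult}

Write $\vt=\vt_p^R=\theta_p(0)$, $\ c_0=(1-\chi)\vt-\vt_p^I>0$ and $\Theta^*=(1-\chi+\chi s_0)\vt$. Along any path $r_t=(1-\chi)(1-s_t-i_t)$, so
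\begin{equation}\label{def}
D_t:=\Theta^*-\Theta_t=\chi\vt(s_0-s_t)+c_0i_t+s_t\big(\vt-\theta_p(q_t)\big).
\end{equation}
Choose a smooth nondecreasing $\phi_1>0$ with $F(0)>0$, which is possible since $\pi_D>0$. It admits an equilibrium by \cite{FFFG}. For any $\phi\ge\phi_1$, every equilibrium has $q_t>0$ and $q_t\to0$. So $s_t<s_0$ eventually, and \eqref{def} gives $\inf_tD_t>0$.

Suppose that $n$ equilibria have been found for a smooth nondecreasing $\phi_n\ge\phi_1$. Let $\ul D>0$ be a lower bound for $D_t$ along all of them.

\emph{A candidate path.} Let susceptible agents choose zero mobility at all dates $t<\tau$. Then $s_\tau=s_0$ and $i_\tau=(1-\pi)^\tau i_0$. From date $\tau$ on, follow an equilibrium for $\phi_n$ starting at this state, which exists by \cite{FFFG}.

Fix $l\ge0$ and let $\tau\to\infty$. Along the continuation $\eta$ is bounded uniformly in $\tau$, so $i_{\tau+l}\to0$, $q_{\tau+l}\to0$ and $\Theta_{\tau+l}\to\Theta^*$. By dominated convergence and \eqref{series}, $f_{\tau+l}\to F(\Theta^*)$ and $\eta_{\tau+l}\to\eta^*:=\delta F(\Theta^*)/\rho$. With $g=1-\pi+s_0\beta>1$, formula \eqref{def} gives
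\[
\frac{D_{\tau+l}}{i_\tau}\longrightarrow\chi\vt s_0\beta\,\frac{g^l-1}{g-1}+\big(c_0+s_0|\theta_p'(0)|\eta^*\big)g^l .
\]
The limit increases strictly with $l$. Its first summand is the limit of $\chi\vt(s_0-s_{\tau+l})/i_\tau$, which is a lower bound for $D_t/i_\tau$ at all $t\ge\tau+l$. Choose $l_0\ge2$ so that this summand at $l_0$ exceeds the whole limit at $l=1$. Treating $2\le l\le l_0$ and $l>l_0$ separately, we find that for all large $\tau$
\[
D_{\tau+1}<D^\circ:=\min\Big\{\ul D,\ \inf_{t\ge\tau+2}D_t\Big\}\qquad\text{and}\qquad\theta(q_\tau)\ne0 .
\]
Fix such a $\tau$, larger than those used at earlier stages.

\emph{The new function.} Let $\psi$ be smooth and nondecreasing, equal to $0$ up to $\Theta^*-D^\circ$ and to $1$ from $\Theta_{\tau+1}$ on. Put $\phi_{n+1}=\phi_ne^{Y\psi}$ with $Y>0$. The $n$ old equilibria visit only points where $\psi=0$, so they remain equilibria.

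Along the candidate path, $\psi(\Theta_t)=0$ for $t\ge\tau+2$. So we can keep the old values of $f_t$ for $t\ge\tau+1$ and of $\eta_t$ for $t\ge\tau$. Define the earlier values by the backward equations of \eqref{sys}. All $f_t$ are positive and $f_\tau\ge\delta\pi_DY$. Hence
\[
\eta_t\ge\delta^{\tau+1}\pi_DY-\rho^{-1}\sup L\qquad(t<\tau).
\]
For large $Y$ this gives $\theta(i_t\eta_t)=0$ for all $t<\tau$. The candidate path then solves \eqref{sys}. It differs from the old equilibria because $D_{\tau+1}<\ul D$. The theorem follows by induction. \qed

\section{Verification for the Italian parameters}\label{a:italy}

We prove Theorem \ref{th:italy}. With $\bar q=1/2$, direct substitution gives the following rounded values:
\begin{gather*}
\vt^I=(0.70002,\,0.69985),\qquad \vt^R=\theta(0)=(0.99999,\,0.99992),\qquad \theta(\bar q)=(0.49998,\,0.09714),\\
\lambda=(0.10432,\,0.10222),\quad \beta=0.20653,\quad b(0)=0.35127,\quad \bar N=0.58794,\quad \ul h=0.2524,\\
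B(\bar q)=0.06209,\quad \ell(\bar q)=0.12961,\quad b(\bar q)=0.2377,\quad \theta_p'(0)=-1.1751,\\
\pi=0.07195,\quad \chi=0.007227,\quad \mathcal R=2.979,\quad U_S=U_R=0.27806,\quad U_I=-0.09102,\\
F(\Theta)=0.003514+0.007198\ln\phi(\Theta).
\end{gather*}

\emph{Conditions (A1) and (A2).} The ratios $\lambda_j\bar N/\gamma_j^S$ are $0.206$ and $0.281$. Also $(1-2\pi)\bar N>0.503$, $\ 2\beta/7<0.06$ and $\pi/200>0.00035$.

\emph{Condition (A3).} We have $\mathcal R\le2.98$, $s_0\ge0.1$ and $s_0+i_0\le\min\{1,s_0+0.04\}$. Hence on $\Sigma$
\begin{equation}\label{sig}
s+i-\frac{\ln s}{2.98}\le s_0+i_0-\frac{\ln s_0}{2.98}\le1.014 .
\end{equation}
It follows that $\ul s>0.057$ and $i\le0.313$, so $\beta i<0.065$. Moreover
\[
sB(\bar q)+i\ell(\bar q)\le0.0625s+0.13i\le\max_{s>0}\Big\{0.13\Big(1.014+\frac{\ln s}{2.98}\Big)-0.0675s\Big\}<0.07<\pi-\rho .
\]

\emph{Condition (A4).} Since $\ul\Theta(\bar q)\ge0.4913$, we have $0.00335\le\ul f\le\bar f\le0.003515$. On the other side, $\beta\bar N/32>0.0037$ and $\beta(\bar N-\bar q)/100>0.00018$. Next, $\bar f/\rho\le11.88$, so $i_0\bar f/\rho<0.48$. Finally $\ul\eta\ge s_0\ul\eta\ge0.644$, whereas $5\beta\bar N<0.608$ and $12\bar f/\pi<0.587$.

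\emph{Condition (A5).} We find $\Lambda\ge0.012$ and $|\vt_p^I-\theta_p|\le0.3$ on $[0,\bar q]$, so $K\le56$. The function $\phi'/\phi$ is decreasing, and $\zeta\le0.00128$ on $[0,\bar q]$. Thus $\zeta<\ul f/2$ and $K\zeta<0.072$.

If $\theta_p(q)\le\vt_p^I$, then $0<\mu\le0.71$ and the left side of the last inequality in (A5) is negative. Otherwise $\ul\Theta(q)\ge0.6879$, $\zeta\le0.00028$ and $\mu\le1.0073$. The left side is then below $10^{-5}$, while the right side exceeds $2.4\cdot10^{-5}$.

\emph{Every equilibrium is regular.} Take any equilibrium. On the whole real line $B\le\lambda_p+\lambda_c\le0.20654$. Step 1 of the proof of Lemma \ref{l:bounds} applies with this bound in place of $\beta$. The corresponding $\mathcal R$ is still below $2.98$, so \eqref{sig} holds along the path and $i_t\le0.313$. By \eqref{series}, $\eta_t\le11.88$, and so $q_0<0.48$.

If $q_t\le1/2$, then $\Theta_t\ge0.49$. Otherwise $i_t>0.042$ and $\Theta_t\ge\vt_p^Ii_t\ge0.0294$. Hence $f_t\ge F(0.0294)>-0.008$ at all dates. Since $\sup L<0.083$,
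\[
q_{t+1}=g_tq_t/\delta+i_{t+1}\big(L(q_{t+1})-f_{t+1}\big)\le g_tq_t/\delta+0.029 .
\]
If $q_t\le0.7$, then $g_tq_t/\delta\le0.8$. If $0.7\le q_t\le0.9$, then $B(q_t)\le0.0355$ and $g_tq_t/\delta\le0.868$. By induction $q_t\le0.9$ for all $t$. Therefore $\theta_p(q_t)\ge0.195$, $\ \Theta_t\ge0.19$ and $f_t\ge F(0.19)>0.001$. The equilibrium is regular, and Theorem \ref{th:main} completes the proof. \qed

\end{document}
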